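\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Sym}{\mathbb S}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Solving injective-overdetermined quadratic systems beyond the Gauss-Newton ball: the radius $\sqrt2$ and its conditional optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F:\R^n\to\R^m$ be quadratic with $\|F''\|\le L$. We consider the zeros $x_*$ at which $F'$ is injective and $\|F'(x_*)^\dagger\|\le\beta$, where $\beta$ and $L$ are known. The majorant theory guarantees convergence of the Gauss-Newton method within distance $2/(3\beta L)$ of such a zero, and the Jacobian may lose injectivity at distance $1/(\beta L)$. We prove that, for every fixed $r<\sqrt2$, starting points for quadratic convergence to all these zeros within distance $r/(\beta L)$ of a given point can be computed in deterministic polynomial time. The algorithm solves a number of semidefinite programs that depends only on $r$, and it tolerates small errors in the data. Assuming the planted clique conjecture, no polynomial-time algorithm that tolerates a fixed positive error in the data reaches $r=\sqrt2$, even for systems with a single zero.
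\end{abstract}

\noindent{\bf Keywords:} Injective-overdetermined systems of equations; Gauss-Newton method; Convergence radius; Semidefinite programming; Planted clique.

\section{Introduction}\label{sec:int}
Consider the system of equations
\begin{equation}\label{eq:sys}
F(x)=0,
\end{equation}
where $F:\R^n\to\R^m$ has an $L$-Lipschitz derivative. We are interested in the zeros $x_*$ at which $F'(x_*)$ is injective and its Moore-Penrose inverse satisfies $\|F'(x_*)^\dagger\|\le\beta$. They are usually computed by the Gauss-Newton method
\begin{equation}\label{eq:GN}
x_{k+1}=x_k-F'(x_k)^\dagger F(x_k),\qquad k=0,1,\ldots.
\end{equation}

How good an initial guess has to be is the main question of the local theory of this method and of Newton's method, see \cite{DS,Fer,FGO,TW,Wang}. Gon\c calves \cite{Gon} answered it for \eqref{eq:GN} under a general majorant condition. With the majorant $f(t)=\beta Lt^2/2-t$, his analysis involves three radii,
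$$
\rho=\frac{2}{3\beta L},\qquad \nu=\frac1{\beta L},\qquad \sigma=\frac2{\beta L}.
$$
The iteration converges from $B(x_*,\rho)$, the derivative is injective in $B(x_*,\nu)$, and $x_*$ is the only zero in $B(x_*,\sigma)$. The radius $\rho$ is optimal for \eqref{eq:GN} under this condition. That is a statement about one iteration, and it leaves open how far toward $\sigma$ the {\it problem} \eqref{eq:sys} remains tractable. Beyond $\nu$ the guess may lie halfway between two zeros, and descent directions for $\|F\|^2$ may point away from the solution. A grid search avoids these difficulties, but its cost is exponential in $n$.

Guarantees for other algorithms rest on additional hypotheses. The global bounds for reaching a zero in \cite{Nes,YG} assume nondegeneracy or a Polyak-\L ojasiewicz inequality on a whole level set, or a convex structure. The results of \cite{CL,CC} concern random quadratic equations. For deterministic quadratic equations, the closest result we know is \cite[Theorem~2]{MKLA}. There, a penalized semidefinite relaxation returns a solution if the rows of the Jacobian at the guess $\bar x$ are independent and the distance from $\bar x$ to the solution set is less than $\sigma_{\min}(F'(\bar x))/(2L)$. We know of no earlier polynomial-time guarantee beyond $\nu$ that uses only $\beta$ and $L$.

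In this paper we study the question for quadratic systems and small perturbations of them. We show that every radius $r/(\beta L)$ with $r<\sqrt2$ fixed is reached in polynomial time. We also show that, under the planted clique conjecture, $\sqrt2/(\beta L)$ is not reached by any polynomial-time algorithm that tolerates a fixed positive error in the data. The constant has a counterpart in coding theory. The zeros under consideration form a code with minimum distance at least $\sigma$. Its unique decoding radius is $\nu=\sigma/2$, and $\sigma/\sqrt2$ is its Johnson radius. Thus our algorithm is a list decoder, analogous to that of Guruswami and Sudan \cite{GS} for Reed-Solomon codes.

Several ideas come from elsewhere. We use a moment relaxation of degree two, see \cite{Las}. Minimizing a norm over a relaxation, so that the minimizer correlates with every solution, is a device from list decoding \cite{JST,KKK,RY}. The tensor of triangles of a graph is due to Frieze and Kannan \cite{FK}, see also \cite{BV}, and making independent copies of a planted graph is a technique of \cite{BBH}. The new ingredients are the inequality of Lemma~\ref{lem:key}, the extremal system of Proposition~\ref{pr:ext}, and the tensor product estimate in Lemma~\ref{lem:tensor}.

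Section~\ref{sec:not} fixes the notation and collects the results that we quote. The main theorem is stated in Section~\ref{sec:main}. The relaxation and the hard systems are studied in Section~\ref{sec:pre}, and the two parts of the theorem are proved in Sections~\ref{sec:alg} and~\ref{sec:opt}. Section~\ref{sec:sp} treats special cases, and Section~\ref{sec:fr} lists what remains open.

\subsection{Notation and auxiliary results}\label{sec:not}
We write $B(a,t)$ and $B[a,t]$ for open and closed balls. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the induced norm of a linear or multilinear map, and $\|\cdot\|_F$ is the Frobenius norm. A map is {\it quadratic} if its components are polynomials of degree at most two. Running times are measured in the bit size of the full array of coefficients.

Given a guess $\bar x$, the substitution
\begin{equation}\label{eq:scale}
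\tilde F(y)=\beta^2L\,F\big(\bar x+y/(\beta L)\big)
\end{equation}
commutes with \eqref{eq:GN} and reduces the problem to $\bar x=0$ and $\beta=L=1$. Accordingly, for $r\ge1$, let $\mathcal F_r$ be the class of maps $F:B(0,r+1)\subset\R^n\to\R^m$ with $1$-Lipschitz derivative, where $n$ and $m$ are arbitrary, and put
$$
Z_r(F):=\{x_*\in B[0,r]:\ F(x_*)=0,\ \ \|F'(x_*)v\|\ge\|v\|\ \text{ for all } v\in\R^n\}.
$$
The following lemma is a consequence of \cite[Theorem~13]{Gon} with $p=K=1$.

\begin{lemma}\label{lem:GN}
If $F\in\mathcal F_r$, $x_*\in Z_r(F)$ and $\|x_0-x_*\|\le1/2$, then the sequence \eqref{eq:GN} is well defined and $\|x_k-x_*\|\le2^{-2^k}$ for all $k\ge0$.
\end{lemma}

We need three standard facts from probability. Item a) is \cite[Theorem~6.10]{BLM}, item b) follows from \cite[Theorem~4.1.1]{Tro} by symmetrization, and item c) follows from \cite[Theorem~4.4.5]{Ver}.

\begin{lemma}\label{lem:prob}
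Let $B$ be a random $n\times n$ matrix with independent centered entries in $[-\gamma,\gamma]$.
\begin{itemize}
\item[a)] If $\varphi$ is convex and $\lambda$-Lipschitz for $\|\cdot\|_F$, then $\varphi(B)>\Ex\varphi(B)+u$ has probability at most $\exp(-u^2/(8\gamma^2\lambda^2))$, for every $u>0$.
\item[b)] If $H_{ij}$ are fixed $s\times s$ matrices, and $\sum H_{ij}H_{ij}^T$ and $\sum H_{ij}^TH_{ij}$ have norm at most $v$, then $\Ex\|\sum B_{ij}H_{ij}\|\le2\gamma\sqrt{2v\log(2s)}$.
\item[c)] $\|B\|=O(\gamma\sqrt n)$ with probability $1-o(1)$.
\end{itemize}
\end{lemma}

Finally, let $G(n,1/2)$ be the uniformly random graph on $n$ vertices. To {\it plant a clique} of size $q$ is to choose $q$ vertices at random and add all edges between them. Such a clique can be found efficiently when $q$ is of order $\sqrt n$ \cite{AKS}. The planted clique conjecture asserts that it cannot even be detected efficiently when $q=\lceil n^\alpha\rceil$ with $\alpha<1/2$; see \cite{BHK,Jer} for evidence. We use only the following case, and only in part ii) of Theorem~\ref{th:main}.
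\begin{itemize}
\item[{\bf PC)}] No randomized polynomial-time algorithm distinguishes, with error probability $o(1)$, between $G(n,1/2)$ and $G(n,1/2)$ with a planted clique of size $q=\lceil n^{0.45}\rceil$.
\end{itemize}

\section{The starting radius for the Gauss-Newton method}\label{sec:main}
Rounding the coefficients of an overdetermined system usually destroys its zeros, so we allow inexact data. An {\it $\eta$-model} of $F\in\mathcal F_r$ is a quadratic map $P$ with rational coefficients such that
\begin{equation}\label{eq:model}
\|P(x)-F(x)\|\le\eta,\qquad\|P'(x)-F'(x)\|\le\eta,\qquad x\in B[0,r].
\end{equation}
Lemma~\ref{lem:GN} leads to the following problem.
\begin{itemize}
\item[] $\mathrm{Start}(r,\eta)$: given an $\eta$-model $P$ of some $F\in\mathcal F_r$, return a finite list that contains a point of $B[x_*,1/2]$ for every $x_*\in Z_r(F)$.
\end{itemize}
The algorithm receives only $P$. Our main result is the following.

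\begin{theorem}\label{th:main}
{\bf i)} Let $r\in[1,\sqrt2)$ be rational, and set
$$
\delta:=(2-r^2)/100,\qquad\eta:=\delta/7.
$$
Then $\mathrm{Start}(r,\eta)$ is solved by a deterministic polynomial-time algorithm. The algorithm solves at most $N_r$ semidefinite programs and returns at most $N_r$ points, where $N_r=\exp(O(\delta^{-2}\log\delta^{-1}))$ does not depend on $n$, $m$ or $F$. For each $x_*\in Z_r(F)$, the sequence \eqref{eq:GN} started at one of these points is well defined and satisfies
$$
\|x_k-x_*\|\le2^{-2^k},\qquad k=0,1,\ldots.
$$
Moreover, $Z_r(F)$ has at most $2/(2-r^2)$ elements.

\noindent{\bf ii)} Let $r\ge\sqrt2$ and $\eta>0$ be arbitrary. If {\bf PC} holds, then no randomized polynomial-time algorithm solves $\mathrm{Start}(r,\eta)$ with probability at least $2/3$. This remains true if $F$ is restricted to quadratic maps that have exactly one zero $x_*$ in $\R^n$, with $\|x_*\|=\sqrt2$ and all singular values of $F'(x_*)$ in $[1,1.02]$.
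\end{theorem}

\begin{remark}
Part i) assumes nothing about the rank of $F'(0)$, and no upper bound on $\|F'\|$. It covers systems on which descent goes the wrong way. For instance, the only zero of $F(x)=(x-x^2/2,\ \varepsilon x)$ is $0$, and $\beta=L=1$ are valid bounds. The derivative of $\|F\|^2/2$ is $x[(1-x/2)(1-x)+\varepsilon^2]$, which is negative at any given guess in $(1,\sqrt2)$ if $\varepsilon>0$ is small.
\end{remark}

The next example shows, without {\bf PC}, that the bound on the number of zeros is sharp, and that no list of bounded length suffices at $r=\sqrt2$.

\begin{example}
For $x\in\R^n$, $n\ge2$, let
$$
G(x):=\big(\|x\|^2-1,\ \sqrt2\,(xx^T-\operatorname{Diag}x)\big),\qquad F(x):=G(x/\sqrt2)/\sqrt3 .
$$
The quadratic part of $G$ has norm $\sqrt3\|x\|^2$, and $\|G'(e_i)v\|^2=6\|v\|^2$ for each coordinate vector $e_i$. Hence $\|F''\|=1$, and the $n$ points $\sqrt2e_i$ belong to $Z_{\sqrt2}(F)$. Their mutual distance is $2$. Their distance to their centroid is $r=\sqrt{2-2/n}$, and for this value $2/(2-r^2)=n$.
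\end{example}

\subsection{Preliminary results}\label{sec:pre}
In Sections~\ref{sec:rel} and~\ref{sec:step}, the numbers $r,\delta,\eta$ are those of Theorem~\ref{th:main}~i), and $P$ is an $\eta$-model of $F\in\mathcal F_r$. Note that $\delta\le1/100$ and $(r+\delta)^2<2$.

\subsubsection{The convex relaxation}\label{sec:rel}
Let $Q:=P''$, a constant symmetric bilinear map. For a unit vector $u$ we have $2Q(u,\cdot)=P'(u)-P'(-u)$, so \eqref{eq:model} gives
\begin{equation}\label{eq:Q}
\|Q\|\le1+\eta .
\end{equation}
Fix a center $c\in\R^n$ and define
$$
\ell(d):=P(c)+P'(c)d,\qquad p(d):=P(c+d)=\ell(d)+\tfrac12Q(d,d),
$$
\begin{equation}\label{eq:b}
b(d,z):=\ell(d)+\ell(z)+Q(d,z)=2p(d)+p'(d)(z-d).
\end{equation}
The map $b$ is affine in each argument.

Consider pairs $M=(\mu,D)$, with $\mu\in\R^n$ and $D$ a symmetric matrix, under the Euclidean norm $\|M\|^2=\|\mu\|^2+\|D\|_F^2$. If $\Sigma:=D-\mu\mu^T\succeq0$, let $g$ be a Gaussian vector with mean $\mu$ and covariance $\Sigma$. We denote by $\mathcal K(c)$ the set of pairs with $\Sigma\succeq0$ such that
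\begin{itemize}
\item[{\bf k1)}] $1/5\le\Ex\|g\|^2\le(r+\delta)^2$;
\item[{\bf k2)}] $\|\Ex\,p(g)\|\le2\eta$;
\item[{\bf k3)}] $4\,\Ex\|\ell(g)\|^2\le(r+\delta)^2\,\Ex\|g\|^2$;
\item[{\bf k4)}] $\Ex\|b(g,z)\|^2\ge(1-5\eta)\,\Ex\|g-z\|^2-3\eta$ for all $z\in\R^n$.
\end{itemize}
Every expectation here is that of a polynomial of degree at most two in $g$, so it is affine in $(\mu,D)$. Condition {\bf k4} says that a quadratic polynomial in $z$ is nonnegative. This is a linear matrix inequality of order $n+1$, and so is $\Sigma\succeq0$. Therefore $\mathcal K(c)$ is compact and convex, and minimizing $\|M\|$ over it is a semidefinite program.

The next lemma is the main step, and the place where $\sqrt2$ appears. A matrix with bounded trace can have a very small Frobenius norm when $n$ is large. The lemma excludes such spread-out solutions of the relaxation.

\begin{lemma}\label{lem:key}
Every $M\in\mathcal K(c)$ satisfies $\|M\|\ge\delta$.
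\end{lemma}
\begin{proof}
Suppose that $\|M\|<\delta$. Then $\|\mu\|<\delta$ and $\|\Sigma\|_F\le\|D\|_F<\delta$. Let $g=\mu+\xi$ and $g'=\mu+\xi'$ be independent copies, and put
$$
a:=\Ex\|g\|^2\in[1/5,2],\qquad\tau:=\Ex\|\xi\|^2=a-\|\mu\|^2,
$$
$$
\theta_1:=\Ex\|p'(\mu)\xi\|^2,\qquad\theta_2:=\Ex\|Q(\xi,\xi')\|^2 .
$$
The four terms of $b(g,g')=2p(\mu)+p'(\mu)\xi+p'(\mu)\xi'+Q(\xi,\xi')$ are orthogonal in $L^2$. Hence
$$
2\,\Ex\|b(g,g')\|^2=V_1+V_2,\qquad V_1:=4\|p(\mu)\|^2+4\theta_1,\qquad V_2:=4\|p(\mu)\|^2+2\theta_2 .
$$
Take $z=g'$ in {\bf k4} and average. Since $\Ex\|g-g'\|^2=2\tau\le4$, we obtain
\begin{equation}\label{eq:low}
V_1+V_2\ge4\tau-46\eta\ge4a-7\delta\ge(4-35\delta)\,a .
\end{equation}

To bound $V_1$, observe that it is the mean square of
$$
2p(\mu)+2p'(\mu)\xi=2\ell(g)+Q(\mu,\mu+2\xi),
$$
and that $\Ex\|\mu+2\xi\|^2\le4a$. By {\bf k3}, \eqref{eq:Q} and the triangle inequality in $L^2$,
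\begin{equation}\label{eq:V1}
\sqrt{V_1}\le(r+\delta)\sqrt a+2(1+\eta)\delta\sqrt a\le(r+4\delta)\sqrt a .
\end{equation}

To bound $V_2$, we use that $\xi$ is Gaussian. For a symmetric matrix $H$,
$$
\operatorname{Var}(\xi^TH\xi)=2\operatorname{tr}(H\Sigma H\Sigma)=2\,\Ex(\xi^TH\xi')^2 .
$$
Applying this to the components of $Q$, we see that the random vector $2\,\Ex p(g)-Q(\xi,\xi)$ has total variance $2\theta_2$. Its mean is $2p(\mu)$, so its mean square is $V_2$. The case $H=I$ gives $\Ex\|\xi\|^4=\tau^2+2\|\Sigma\|_F^2$. Thus {\bf k2}, \eqref{eq:Q} and {\bf k1} yield
\begin{equation}\label{eq:V2}
\sqrt{V_2}\le4\eta+(1+\eta)(a+\sqrt2\,\delta)\le a+3\delta\le(r+\delta+3\sqrt5\,\delta)\sqrt a\le(r+8\delta)\sqrt a .
\end{equation}

Combining \eqref{eq:low}, \eqref{eq:V1} and \eqref{eq:V2}, and dividing by $a$, we get
$$
4\le2r^2+\delta(35+24r+80\delta)\le2r^2+70\delta .
$$
This is impossible, because $4=2r^2+200\delta$.
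\end{proof}

\subsubsection{Relationship of the relaxation with the zeros}\label{sec:step}
We now show that the zeros near $c$ are feasible, and that one semidefinite program gives a step toward each of them.

\begin{lemma}\label{lem:feas}
Let $x_*\in Z_r(F)$ and $d:=x_*-c$. If $1/2\le\|d\|\le r$, then $M_d:=(d,dd^T)\in\mathcal K(c)$. If, in addition, $c$ is rational and $s$ is the bit size of $(P,c,r)$, then $\mathcal K(c)$ contains a ball of radius $2^{-O(s)}$.
\end{lemma}
\begin{proof}
For $M_d$ we have $g=d$. By \eqref{eq:model}, $\|p(d)\|\le\eta$ and $\|p'(d)v\|\ge(1-\eta)\|v\|$ for all $v$. So {\bf k1} and {\bf k2} hold. Condition {\bf k3} follows from $\delta=7\eta$ and
$$
2\|\ell(d)\|\le2\eta+(1+\eta)\|d\|^2\le(r+6\eta)\|d\| .
$$
Let $t:=\|z-d\|$. By \eqref{eq:b}, $\|b(d,z)\|\ge(1-\eta)t-2\eta$. This implies
$$
\|b(d,z)\|^2\ge(1-\eta)^2t^2-4\eta t\ge(1-4\eta)t^2-2\eta ,
$$
where the first inequality is trivial if $(1-\eta)t<2\eta$. Hence the left side of {\bf k4} exceeds the right side by at least $\eta(1+t^2)\ge\eta(1+\|z\|^2)/5$.

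The inequalities {\bf k1}--{\bf k3} also hold with margins of at least a constant multiple of $\eta$, and all coefficients involved are at most $2^{O(s)}$. Therefore the inequalities {\bf k1}--{\bf k4}, written in terms of $(\mu,D)$, persist within some distance $2^{-O(s)}$ of $M_d$. For $0<\epsilon\le1$, the condition $\Sigma\succeq0$ holds within distance $\epsilon/5$ of $(d,dd^T+\epsilon I)$. A suitable $\epsilon=2^{-O(s)}$ gives the required ball.
\end{proof}

\begin{lemma}\label{lem:step}
Given $P$ and a rational $c$, one can compute in polynomial time at most $129/\delta^2$ rational points with the following property. For every $x_*\in Z_r(F)$ with $1/2\le\|x_*-c\|\le r$, one of these points, $c'$, satisfies
$$
\|x_*-c'\|^2\le\|x_*-c\|^2-\delta^2/50 .
$$
\end{lemma}
\begin{proof}
Assume first that such a zero exists, and let $M_0$ be the point of least norm of $\mathcal K(c)$. This set is bounded, has a polynomial-time separation routine, and contains the ball of Lemma~\ref{lem:feas}. So the ellipsoid method \cite{GLS} finds in polynomial time a point $M\in\mathcal K(c)$ with $\|M\|^2\le\|M_0\|^2+\epsilon$, for any fixed $\epsilon>0$. By convexity, $\|M-M_0\|^2\le\epsilon$.

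By Lemma~\ref{lem:key}, $\|M_0\|\ge\delta$. Normalize $M$ and replace its matrix part by an approximate spectral decomposition. This gives a pair $(\mu,D)$ of norm at most $1$, within $\delta/10$ of $M_0/\|M_0\|$, where $D=\sum\lambda_iu_iu_i^T$ with known orthonormal $u_i$. Put
$$
\mathcal U:=\{\mu\}\cup\{\pm u_i:\ \lambda_i\ge\delta/8\}.
$$
Since $\sum\lambda_i^2\le1$, at most $64/\delta^2$ eigenvalues are selected, and their sum is at most $8/\delta$. For each $u\in\mathcal U$ we return a point of the grid $(\delta^2/(400n))\mathbb Z^n$ within $\delta^2/400$ of $c+\delta u/6$.

Let $x_*$ be any zero as in the statement, and $d=x_*-c$. Since $M_d\in\mathcal K(c)$, minimality gives $\langle M_0,M_d\rangle\ge\|M_0\|^2\ge\delta\|M_0\|$. As $\|M_d\|\le\sqrt6$, it follows that
$$
\langle\mu,d\rangle+d^TDd\ge\delta-\sqrt6\,\delta/10\ge3\delta/4 .
$$
If $\langle u,d\rangle<\delta/6$ held for all $u\in\mathcal U$, the left side would be at most
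$$
\frac\delta6+\frac\delta8\|d\|^2+\frac8\delta\cdot\frac{\delta^2}{36}<\frac{3\delta}4 .
$$
So some $u\in\mathcal U$ has $\langle u,d\rangle\ge\delta/6$, and then $\|d-\delta u/6\|^2\le\|d\|^2-\delta^2/36$. Rounding adds at most $3\delta^2/400$ to the squared distance, and $1/36-3/400>1/50$.

If no such zero exists, any output is correct. It therefore suffices to stop the computation, and return nothing, when it fails or exceeds the time bound of the first case.
\end{proof}

\subsubsection{An extremal system}\label{sec:ext}
We turn to the tools for part ii). Here, in Section~\ref{sec:ten} and in Section~\ref{sec:opt}, the unknown lies in the space $\Sym$ of real symmetric $n\times n$ matrices with the Frobenius inner product. The number of scalar unknowns is thus $n(n+1)/2$.

Let $\Lambda(X)$ be the array of all minors $X_{ij}X_{kl}-X_{il}X_{kj}$. It vanishes exactly when $X$ has rank at most one. If $\lambda_i$ are the eigenvalues of $X$, expanding the squares gives
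\begin{equation}\label{eq:minors}
\|\Lambda(X)\|_F^2=2\|X\|_F^4-2\|X^2\|_F^2=4\sum_{i<j}\lambda_i^2\lambda_j^2 .
\end{equation}
For a unit vector $w\in\R^n$, let $E:=ww^T$ and define
\begin{equation}\label{eq:H}
H(X):=\tfrac74\langle X,E\rangle^2E-\tfrac34X^2,
\end{equation}
\begin{equation}\label{eq:G}
G(X):=\big(\|X\|_F^2-1,\ \sqrt2\,(H(X)-X),\ \Lambda(X)\big),\qquad F_w(X):=G(X/\sqrt2)/\sqrt3 .
\end{equation}
The vector $w$ enters only through the term $\langle X,E\rangle^2E$.

\begin{proposition}\label{pr:ext}
The derivative of $F_w$ is $1$-Lipschitz. The only zero of $F_w$ is $\sqrt2E$, and the singular values of $F_w'(\sqrt2E)$ lie in $[1,\sqrt{49/48}]$.
\end{proposition}
\begin{proof}
Put $s:=\langle X,E\rangle=w^TXw$. Then $s^2\le\|Xw\|^2\le\|X^2\|_F$, and so
$$
16\|H(X)\|_F^2=49s^4-42s^2\|Xw\|^2+9\|X^2\|_F^2\le7s^4+9\|X^2\|_F^2\le16\|X^2\|_F^2 .
$$
By \eqref{eq:minors}, the quadratic part of $G$ has norm at most $\sqrt3\|X\|_F^2$. Polarization and the parallelogram law give $\|G''\|\le2\sqrt3$, that is, $\|F_w''\|\le1$.

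Clearly $G(E)=0$. If $G(X)=0$, the first and last components show that $X=\pm uu^T$ with $\|u\|=1$. The middle one gives $\frac74s^2E=(\frac34\pm1)uu^T$. The minus sign is impossible, since $E\succeq0$, and the plus sign forces $X=E$.

Decompose $Z\in\Sym$ orthogonally as $Z=aE+Z_1+Z_2$, where $Z_1=wv^T+vw^T$ with $v\perp w$, and $Z_2w=0$. Since $EZ+ZE=2aE+Z_1$,
$$
G'(E)Z=\big(2a,\ \sqrt2\,(aE-\tfrac74Z_1-Z_2),\ \Lambda'(E)Z\big).
$$
One eigenvalue of $E+tZ$ is $1+O(t)$. The others are those of $tZ_2$ on $w^\perp$, up to $O(t^2)$. Hence \eqref{eq:minors} gives $\|\Lambda'(E)Z\|_F^2=4\|Z_2\|_F^2$, and
$$
\|G'(E)Z\|^2=6a^2+\tfrac{49}8\|Z_1\|_F^2+6\|Z_2\|_F^2 .
$$
The last assertion follows from $F_w'(\sqrt2E)=G'(E)/\sqrt6$.
\end{proof}

\subsubsection{A tensor built from a graph}\label{sec:ten}
Our goal is to approximate the term $\langle X,E\rangle^2E$ when $w$ is the normalized indicator of an unknown planted clique.

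We identify a trilinear form $W$ on $\R^n$ with its array $(W_{hij})$. For $n\times n$ matrices $A,B,C$, put
$$
[A,B,C]_{hij}:=A_{hi}B_{ij}C_{jh}.
$$
Given trilinear forms $W$ and $M$ on $\R^n$, define a trilinear form on $n\times n$ matrices by
$$
(W\otimes M)(X,Y,Z):=\sum_{h,i,j}W_{hij}\,M(X_h,Y_i,Z_j),
$$
where $X_h$ is the $h$-th row of $X$. Its norm is its supremum over matrices of unit Frobenius norm. The first estimate below is of the type proved in \cite{BV,FK}, and we use the same kind of discretization.

\begin{lemma}\label{lem:tensor}
Fix $\gamma\ge1$. Let $A$ and $C$ be fixed matrices with entries in $[-\gamma,\gamma]$ and norms at most $\gamma\sqrt n$. Let $M$ be a fixed trilinear form, let $B$ be as in Lemma~\ref{lem:prob}, and put $W:=[A,B,C]$. Then, with probability $1-o(1)$,
$$
\|W\|=O(n^{1/2}\log^{3/2}n),\qquad\|W\otimes M\|=O(n^{5/6}\log^{3/2}n)\,\|M\| .
$$
The constants and the $o(1)$ term are uniform in $A$, $C$ and $M$. The same holds for $[B,C,A]$ and $[C,A,B]$.
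\end{lemma}
\begin{proof}
The last sentence follows from the rest by permuting the arguments cyclically. For scalars or vectors $X_1,\ldots,X_n$ with $\sum\|X_h\|^2\le1$, put $g_{ij}:=\sum_hA_{hi}C_{jh}X_h$. The bounds on $A$ and $C$ give
\begin{equation}\label{eq:g}
\max_i\sum_j\|g_{ij}\|^2\le\gamma^4n,\qquad\max_j\sum_i\|g_{ij}\|^2\le\gamma^4n .
\end{equation}

{\it First estimate.} Call a unit vector flat if its nonzero entries have equal absolute values. Fix flat vectors $y,z$, and let $s$ be the larger of their support sizes. Taking $X_h=x_h$, consider the convex function
$$
\varphi(B):=\sup_{\|x\|\le1}W(x,y,z)=\sup_{\|x\|\le1}\sum_{i,j}B_{ij}\,g_{ij}\,y_iz_j .
$$
By \eqref{eq:g}, $\sum g_{ij}^2y_i^2z_j^2\le\gamma^4n/s$, so $\varphi$ is $\gamma^2\sqrt{n/s}$-Lipschitz. Moreover,
$$
\Ex\varphi(B)^2=\sum_h\Ex\Big(\sum_{i,j}A_{hi}B_{ij}C_{jh}y_iz_j\Big)^2\le\gamma^6n .
$$
By Lemma~\ref{lem:prob}~a), $\varphi(B)=O(\sqrt{n\log n})$ outside an event of probability $(2n+1)^{-3s}$. For each $s$ there are at most $(2n+1)^{2s}$ pairs $y,z$. So, with probability $1-o(1)$, the bound holds for all flat pairs.

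A unit vector whose entries have absolute values $a_1\ge\cdots\ge a_n\ge a_{n+1}:=0$ is a combination of flat vectors with the nonnegative coefficients $(a_s-a_{s+1})\sqrt s$. Their sum is
$$
\sum_sa_s(\sqrt s-\sqrt{s-1})\le\sum_s a_s/\sqrt s\le\sqrt{1+\log n}.
$$
Applying this to $y$ and $z$ proves the first estimate.

{\it Second estimate.} Assume $\|M\|=1$ and put $t:=\lceil n^{1/3}\rceil$. Let $X,Y,Z$ have unit Frobenius norm. For unit vectors $u,v$,
$$
(W\otimes M)(X,uv^T,Z)=\big\langle X,\ W(\cdot,u,\cdot)\,Z\,M(\cdot,v,\cdot)^T\big\rangle\le\|W\| .
$$
The singular values of $Y$ that exceed $1/t$ have sum at most $t$. Splitting them off, we obtain
\begin{equation}\label{eq:split}
(W\otimes M)(X,Y,Z)\le t\|W\|+\psi(X),
\end{equation}
where $\psi$ is the seminorm
$$
\psi(X):=\sup\Big\{\sum_{i,j}B_{ij}\,M(g_{ij},Y_i,Z_j):\ \|Y\|_F\le1,\ \|Y\|\le1/t,\ \|Z\|_F\le1\Big\}.
$$

Fix $X$ with $\|X\|_F=1$ and at most $t$ nonzero rows. Then $\psi(X)$ is at most the norm of the $n^2\times n^2$ matrix with blocks $B_{ij}M(g_{ij},\cdot,\cdot)$. Apply Lemma~\ref{lem:prob}~b), where $H_{ij}$ has the single nonzero block $M(g_{ij},\cdot,\cdot)$ in position $(i,j)$. The two sums in that lemma are block diagonal, and \eqref{eq:g} bounds their norms by $\gamma^4n$. Hence $\Ex\psi(X)=O(\sqrt{n\log n})$.

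Next, the matrix with entries $M(g_{ij},Y_i,Z_j)$ equals
$$
\sum_h\operatorname{Diag}(A_{h1},\ldots,A_{hn})\;Y\,M(X_h,\cdot,\cdot)\,Z^T\operatorname{Diag}(C_{1h},\ldots,C_{nh}).
$$
Its Frobenius norm is at most $\gamma^2\|Y\|\,\|Z\|_F\sum_h\|X_h\|\le\gamma^2/\sqrt t$. So $\psi(X)$ is a convex, $\gamma^2/\sqrt t$-Lipschitz function of $B$. By Lemma~\ref{lem:prob}~a), $\psi(X)=O(\sqrt{n\log n})$ outside an event of probability $10^{-nt}$.

Divide the rows into $\lceil n/t\rceil$ groups of size at most $t$. The unit sphere of the matrices supported on one group has a $1/2$-net of at most $5^{nt}$ points. The supremum of a seminorm on this sphere is at most twice its maximum on the net. By a union bound, with probability $1-o(1)$ we have $\psi=O(\sqrt{n\log n})$ on all these spheres. For general $X$, summing over the groups and using the Cauchy-Schwarz inequality gives
$$
\psi(X)=O\big(\sqrt{n/t}\,\sqrt{n\log n}\big)\|X\|_F .
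$$
Together with \eqref{eq:split} and the first estimate, this proves the lemma.
\end{proof}

\begin{proposition}\label{pr:graph}
There is a randomized polynomial-time procedure that maps a graph on $n$ vertices to a bilinear map $\mathcal T:\Sym\times\Sym\to\Sym$, with the following property. Suppose that the graph is $G(n,1/2)$ with a clique of size $q=\lceil n^{0.45}\rceil$ planted on $S$, and let $w:={\bf1}_S/\sqrt q$ and $E=ww^T$. Then, with probability $1-o(1)$, for all $X,Y\in\Sym$,
$$
\big\|\mathcal T(X,Y)-\langle X,E\rangle\langle Y,E\rangle E\big\|_F=O(n^{-1/60}\log^3n)\,\|X\|_F\|Y\|_F .
$$
\end{proposition}
\begin{proof}
Let $\pi$ be the law of twelve independent variables, each equal to $1$ with probability $31/32$ and to $-31$ otherwise. These variables are centered. Let $\pi_1$ be the point mass at $(1,\ldots,1)$. Since $(31/32)^{12}>1/2$, the measure $\pi_0:=2\pi-\pi_1$ is a probability measure.

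For each pair $\{i,j\}$ of distinct vertices, draw twelve numbers, from $\pi_1$ if the pair is an edge and from $\pi_0$ otherwise. Place them at positions $(i,j)$ and $(j,i)$ of six matrices $A_1,\ldots,A_6$ with zero diagonals. Put $T:=[A_1,A_2,A_3]$ and $T':=[A_4,A_5,A_6]$, and define $\mathcal T$ by
$$
\langle\mathcal T(X,Y),Z\rangle=q^{-3}\,(T\otimes T')(X,Y,Z),\qquad X,Y,Z\in\Sym .
$$

Condition on $S$. The numbers drawn for a pair that is not contained in $S$ have law $(\pi_0+\pi_1)/2=\pi$. Hence $A_l=\Pi+B_l$, where $\Pi:={\bf1}_S{\bf1}_S^T-\operatorname{Diag}{\bf1}_S$, and the entries of $B_1,\ldots,B_6$ are independent, centered and bounded by $31$. We have $\|\Pi\|\le q=O(\sqrt n)$. By Lemma~\ref{lem:prob}~c), all $\|A_l\|$ are $O(\sqrt n)$ with probability $1-o(1)$.

Let $U$ be the indicator array of $S^3$, and $\Delta$ that of the triples in $S^3$ with a repeated index. Then $[\Pi,\Pi,\Pi]=U-\Delta$, so that
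$$
\Gamma:=T-U=[B_1,A_2,A_3]+[\Pi,B_2,A_3]+[\Pi,\Pi,B_3]-\Delta .
$$
The form $\Gamma':=T'-U$ has a similar expansion and is independent of $B_1,B_2,B_3$. By the Cauchy-Schwarz inequality, $\|\Delta\|\le\|\Delta\|_F\le\sqrt3q$ and $\|\Delta\otimes\Gamma'\|\le\sqrt3q\|\Gamma'\|$. Apply Lemma~\ref{lem:tensor} to each bracket, conditionally on the other five random matrices. For the brackets of $\Gamma$, take $M=\Gamma'$. With probability $1-o(1)$,
$$
\|\Gamma\|+\|\Gamma'\|=O(n^{1/2}\log^{3/2}n),\qquad\|\Gamma\otimes\Gamma'\|=O(n^{4/3}\log^3n).
$$
Since $(\Gamma\otimes U)(X,Y,Z)=\Gamma(X{\bf1}_S,Y{\bf1}_S,Z{\bf1}_S)$, we have $\|\Gamma\otimes U\|\le q^{3/2}\|\Gamma\|$. Likewise, $\|U\otimes\Gamma'\|\le q^{3/2}\|\Gamma'\|$. Therefore
$$
\|T\otimes T'-U\otimes U\|=O(n^{4/3}\log^3n).
$$
Finally, $(U\otimes U)(X,Y,Z)=q^3\langle X,E\rangle\langle Y,E\rangle\langle Z,E\rangle$ and $q^3\ge n^{4/3+1/60}$.
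\end{proof}

\subsection{Starting points for the Gauss-Newton sequence}\label{sec:alg}
\begin{proof}[Proof of Theorem~\ref{th:main}~i)]
Build a tree with root $0$ and depth at most $\lceil100/\delta^2\rceil$, in which the children of a node $c$ are the points of Lemma~\ref{lem:step}. Return all its nodes. Their number is at most
$$
N_r:=(129/\delta^2)^{\lceil100/\delta^2\rceil+1}.
$$
Each node costs one semidefinite program. All nodes lie in a bounded part of one grid, so the running time is polynomial.

Let $x_*\in Z_r(F)$. The root is within distance $r$ of $x_*$. As long as the current node is farther than $1/2$ from $x_*$, Lemma~\ref{lem:step} provides a child whose squared distance to $x_*$ is smaller by at least $\delta^2/50$. Since $r^2<2$, this happens fewer than $100/\delta^2$ times. So some node lies in $B[x_*,1/2]$, and Lemma~\ref{lem:GN} gives the error bound.

The count of zeros is the classical packing argument, see \cite{Ran}. Distinct points $y,z\in Z_r(F)$ satisfy $\|y-z\|\le\|F'(z)(y-z)\|\le\|y-z\|^2/2$, so $\|y-z\|\ge2$. For distinct $z_1,\ldots,z_N\in Z_r(F)$, it follows that
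$$
4N(N-1)\le\sum_{i,j}\|z_i-z_j\|^2\le2N\sum_i\|z_i\|^2\le2N^2r^2,
$$
which gives $N\le2/(2-r^2)$.
\end{proof}

\subsection{Optimality of the radius}\label{sec:opt}
\begin{proof}[Proof of Theorem~\ref{th:main}~ii)]
Suppose that a randomized polynomial-time algorithm solves $\mathrm{Start}(r,\eta)$ with probability at least $2/3$ on the restricted class of maps in the statement. We construct a test that contradicts {\bf PC}.

Given a graph, compute $\mathcal T$ as in Proposition~\ref{pr:graph}. Let $P$ be obtained from $F_w$ by replacing $\langle X,E\rangle^2E$ with $\mathcal T(X,X)$ in \eqref{eq:H}. This requires no knowledge of $w$. Write $P$ in an orthonormal basis of $\Sym$, and round its coefficients to within $2^{-n}$. Run the algorithm $n$ times on $P$, stopping any run that exceeds its time bound. For each returned matrix $\sqrt2X$ and each vertex $i$, form the set
$$
V:=\{j:\ X_{ij}\ge1/(2q)\}.
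$$
Let $e(V)$ be the number of edges minus the number of non-edges inside $V$. Answer ``planted'' if one of these sets has $|V|\le2q$ and $e(V)\ge q^2/10$.

Let $S$ be the planted set, with $S=\emptyset$ if nothing was planted. For a fixed $V$ with $|V|\le2q$, the pairs not contained in $S$ contribute to $e(V)$ a sum of at most $2q^2$ independent uniform signs. By Hoeffding's inequality, this sum exceeds $q^2/100$ in absolute value with probability at most $2\exp(-q^2/40000)$. There are at most $(n+1)^{2q}$ such sets. So, with probability $1-o(1)$, all these sums are at most $q^2/100$ in absolute value. In particular, the test errs on $G(n,1/2)$ with probability $o(1)$.

Now suppose that a clique was planted, and let $w={\bf1}_S/\sqrt q$. By Proposition~\ref{pr:ext}, $F_w$ belongs to the restricted class and $\sqrt2E\in Z_r(F_w)$. By Proposition~\ref{pr:graph}, $P$ is an $\eta$-model of $F_w$ with probability $1-o(1)$, since $r$ and $\eta$ are fixed. Thus, with probability $1-o(1)$, some returned matrix $\sqrt2X$ satisfies $\|X-E\|_F^2\le1/8$. For some $i\in S$ we then have
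$$
\sum_j(X_{ij}-E_{ij})^2\le\frac1{8q}.
$$
Row $i$ of $E$ is ${\bf1}_S/q$. Each $j$ in the symmetric difference of $V$ and $S$ contributes at least $1/(4q^2)$ to this sum, so there are at most $q/2$ such indices. Consequently $|V|\le3q/2$ and $|V\cap S|\ge q/2$. For large $n$,
$$
e(V)\ge q^2/8-q/4-q^2/100\ge q^2/10 .
$$
So the test also errs with probability $o(1)$ in the planted case, contrary to {\bf PC}.
\end{proof}

\section{Special cases}\label{sec:sp}
We record two consequences of Theorem~\ref{th:main}~i). In both, $r\in[1,\sqrt2)$ is a fixed rational number.

\subsection{Quadratic systems with exact data}
\begin{theorem}\label{th:quad}
Let a quadratic map $F:\R^n\to\R^m$, a point $\bar x$ and positive numbers $\beta,L$ be given, all rational, with $\|F''\|\le L$. One can compute in deterministic polynomial time at most $N_r$ points with the following property. Suppose that $F(x_*)=0$, that $F'(x_*)$ is injective, and that
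$$
\|F'(x_*)^\dagger\|\le\beta,\qquad\|x_*-\bar x\|\le r/(\beta L).
$$
Then the sequence \eqref{eq:GN} started at one of these points is well defined and satisfies $\|x_k-x_*\|\le2^{-2^k}/(\beta L)$ for all $k\ge0$.
\end{theorem}
\begin{proof}
The map $\tilde F$ in \eqref{eq:scale} belongs to $\mathcal F_r$ and is a model of itself. Apply Theorem~\ref{th:main}~i) and undo the substitution.
\end{proof}

\begin{remark}
In complex spaces, a global Lipschitz majorant forces $F$ to be quadratic. Indeed, let $F:\mathbb C^n\to\mathbb C^m$ be holomorphic with $\|F'(x)-F'(x_*)\|\le L\|x-x_*\|$ for all $x$. By Liouville's theorem $F'$ is affine, so $F$ is quadratic and $\|F''\|\le L$. For rational data, Theorem~\ref{th:quad} applies after real and imaginary parts are separated.
\end{remark}

\subsection{Systems with nearly constant second derivative}
\begin{theorem}
Let $F\in\mathcal F_r$ be twice continuously differentiable, and suppose that
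$$
\|F''(x)-F''(0)\|\le(2-r^2)/1400,\qquad x\in B[0,r].
$$
Then starting points as in Theorem~\ref{th:main}~i) can be computed in polynomial time from sufficiently accurate rational approximations of $F(0)$, $F'(0)$ and $F''(0)$.
\end{theorem}
\begin{proof}
The bound in the hypothesis equals $\eta/2$. On $B[0,r]$, the Taylor polynomial of degree two differs from $F$ by at most $\eta r^2/4<3\eta/4$. Its derivative differs from $F'$ by at most $\eta r/2<3\eta/4$. After its three terms are rounded to within $\eta/16$ in norm, it is an $\eta$-model of $F$.
\end{proof}

\section{Final remarks}\label{sec:fr}
Three questions remain open. First, $N_r$ is very large, so our algorithm establishes tractability but is not practical. We do not know whether the cost can be made polynomial in $1/(2-r^2)$, as the number of zeros is.

Second, the reduction in Section~\ref{sec:opt} produces data whose error tends to zero like a power of $n$, but does not vanish. We have not proved hardness at $r=\sqrt2$ for algorithms that are only required to work when the given system itself has zero residual.

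Third, Lemma~\ref{lem:key} uses the quadratic structure, and the algorithm covers only maps that are close to a quadratic one. It would be interesting to find the polynomial-time radius under a majorant condition on $F''$, and in particular under Smale's condition.

\end{document}
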